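# Sharp bounds on the VC dimension of multivariate randomized classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized classification trees replace hard hyperplane splits with logistic ones. For maximal trees of depth $D$ with $p$ inputs, Amaldi, Consolo and Manno placed the VC dimension between $2^{D-1}(p-D+3)$ and $O(16^Dp^2)$. We raise the lower bound for real inputs to $(1-o(1))\,pD2^D$. For binary inputs with $\log p\ll D\ll p$, we prove that the VC dimension equals $(1+o(1))\,pD2^D$. We also determine how capacity depends on the margin $\varepsilon$ of the class probabilities. With arbitrary real inputs and weights, the largest $\varepsilon$-shattered set has $(1+o(1))\,p2^D\min\{D,\log_2(1/\varepsilon)\}$ points, provided $\varepsilon\to0$ is not doubly exponentially small in $D$.

**Keywords:** randomized classification trees, VC dimension, margin, counting bounds

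## 1. Introduction

In the multivariate randomized classification trees (MRCTs) of Blanquero et al. [5], each branch node sends an input left or right at random. The tree thus returns a class probability, and it can be trained by continuous optimization. Its VC dimension governs the amount of data needed for distribution-free learning.

Most results on the VC dimension of trees concern deterministic univariate splits (see e.g. [11, 16]). In [1], Amaldi, Consolo and Manno study maximal MRCTs with real or binary inputs. They obtain the lower bound $2^{D-1}(p-D+3)$ by routing disjoint sets of points to the last level of branch nodes. Their upper bound $O(16^Dp^2)$ comes from results on mixtures of experts [9] and sigmoidal networks [10]. The first bound is at most linear in the number of nodes, while the second is quartic.

In this work we show that each parameter of an MRCT can store asymptotically $D$ bits. This is optimal for binary inputs over a wide range of $p$ and $D$. It is also optimal for real inputs at every margin that is not doubly exponentially small. The main contribution is the lower-bound construction. The matching upper bounds adapt known counting and covering methods to trees.

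Section 2 recalls the model. Section 3 states the main result and proves the lower and upper bounds. Section 4 describes what remains open.

## 2. Randomized classification trees

Logarithms are in base 2, $[n]=\{0,\dots,n-1\}$, and $\sigma(u)=1/(1+e^{-u})$.

A maximal tree of depth $D$ has $2^D-1$ branch nodes and $2^D$ leaves. Branch node $t$ sends $x\in\mathbb R^p$ to the left with probability $\sigma(\ell_t(x))$, where

$$\ell_t(x)=\gamma\Big(\frac1p\sum_{j=1}^p a_{jt}x_j-\mu_t\Big),\qquad a_{jt},\mu_t\in[-1,1].$$

As in the lower bounds of [1], we may choose $\gamma>0$. Hence the $\ell_t$ are arbitrary affine functions.

Each leaf carries a class in $\{0,1\}$. Let $P(x)$ be the probability that $x$ reaches a leaf of class 1. The predicted class is 1 exactly when $P(x)>1/2$. Throughout we set

$$W=(p+1)2^D,$$

which bounds the number of coefficients of the functions $\ell_t$.

## 3. VC dimension and margins

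For $0\le\varepsilon<1/2$, a finite set is *$\varepsilon$-shattered* if, for each labeling, some tree has $P>1/2+\varepsilon$ at the points labeled 1 and $P\le 1/2-\varepsilon$ at the others. Let $V_\varepsilon(p,D)$ and $B_\varepsilon(p,D)$ be the largest sizes of such sets in $\mathbb R^p$ and in $\{0,1\}^p$. Thus $V_0$ and $B_0$ are the VC dimensions studied in [1].

Superlinear lower bounds are known for related models. In [12] they are established for threshold networks with binary inputs. In [14] and [6], bounds of order $pn\log n$ are obtained for real inputs, respectively for networks with $n$ hidden threshold units and for unions of $n$ halfspaces. Since an MRCT can average its bottom nodes, [6] can be used to obtain $V_0=\Omega(pD2^D)$ for $p\ge4$. Such a simulation stores information only in the last level and does not give the sharp constant.

**Theorem 1.** *Let $\lambda=\min\{D,\log(1/\varepsilon)\}$, with $\lambda=D$ when $\varepsilon=0$. Suppose that $p\to\infty$ and $\lambda\to\infty$.*

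1. *We have $V_\varepsilon(p,D)\ge(1-o(1))\,p2^D\lambda$. The same holds for $B_\varepsilon$ if $D=o(p)$.*
2. *If $D=o(p)$ and $\log p=o(D)$, then*
$$B_0(p,D)=(1+o(1))\,pD2^D.$$
3. *If $\varepsilon>0$ and $\log\log(1/\varepsilon)=o(D)$, then*
$$V_\varepsilon(p,D)=(1+o(1))\,p2^D\min\{D,\log(1/\varepsilon)\}.$$
*The same holds for $B_\varepsilon$ if also $D=o(p)$.*

### 3.1. Lower bounds

We store labels in permutations of thresholds and retrieve them by counting how many thresholds an input exceeds. The first step is to show that almost all the information in a permutation can be read as independent bits.

Let $Q=2^k$, and consider a list of pairs $(u,A)$ with $u\in[Q]$ and $A\subseteq[Q]$. Call the list *free* if the bits $\mathbb 1_A(\pi(u))$ take all possible joint values as $\pi$ ranges over the permutations of $[Q]$. Let $b_k$ be the largest length of a free list.

**Lemma 1.** *We have $b_1\ge1$ and $b_k\ge Q(k-2\log k-4)$.*

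*Proof.* For $k=1$, use the pair $(0,\{0\})$. For the second bound we may assume $k-2\log k>4$. Set

$$n=\lfloor k-2\log k\rfloor,\qquad M=2^n,\qquad R=Q-3kM\ge Q(1-3/k).$$

Fill a table $G(u,a)$, with $u\in[R]$ and $a\in[Q]$, with independent uniform words from $\{0,1\}^n$. We claim that with positive probability the following holds: for all words $y_0,\dots,y_{R-1}$, there is an injection $\pi:[R]\to[Q]$ with $G(u,\pi(u))=y_u$ for every $u$.

If this fails, Hall's theorem gives $j$ rows, a word for each of them, and $j-1$ columns outside which none of these words occurs in its row. The probability of this event is at most

$$\sum_{j=1}^R Q^jM^jQ^j(1-1/M)^{j(Q-R)}\le\sum_{j\ge1}(Q^3e^{-3k})^j<1,$$

because $(2/e)^{3k}<1/2$. This proves the claim.

Fix such a table. For each row $u$ and bit position $i$, take the pair $(u,\{a:G(u,a)_i=1\})$. Injections extend to permutations, so these $nR$ pairs form a free list. Finally,

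$$nR\ge(k-2\log k-1)(1-3/k)Q\ge Q(k-2\log k-4).\qquad\square$$

We next combine many such permutations. Fix a free list of length $b_k$ and an integer $r\ge1$, and put $m=Q^r$. A *query* consists of:

- an index $i\in\{1,\dots,r\}$;
- a prefix $v\in[Q]^{i-1}$;
- an integer $w\in[Q^{r-i}]$;
- a pair $(u,A)$ from the free list.

We write $\kappa=Qw+u$. There are $rQ^{r-1}b_k$ queries. The arrangement used below is a $(0,r,2)$-net in base $Q$ in the sense of [13]. Point sets adapted to boxes also underlie [6].

**Lemma 2.** *For every labeling of the queries there is a map $\alpha:[Q]^r\to[m]$ such that each query, with its label $y\in\{0,1\}$, satisfies*

$$\#\big\{s\in[Q]^r:\ s\text{ begins with }v,\ \ \alpha(s)<Q^{i-1}(\kappa+\mathbb 1_A(s_i))\big\}=\kappa+y.\tag{1}$$

*Proof.* For each $(i,v,w)$, choose a permutation $\pi_{v,w}$ that realizes the labels of the corresponding $b_k$ queries. Put $\beta_{r+1}(s)=0$. For $i=r,\dots,1$, define

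$$\beta_i(s)=Qw+\pi_{v,w}^{-1}(s_i),\qquad\text{where } v=(s_1,\dots,s_{i-1}),\quad w=\beta_{i+1}(s).$$

Let $\alpha=\beta_1$, so that $\beta_i=\lfloor\alpha/Q^{i-1}\rfloor$.

The prefix $v$ and the value $\beta_i(s)=Qw+u$ determine $s_i=\pi_{v,w}(u)$ and $\beta_{i+1}(s)=w$. Repeating this step determines $s$. Hence $\beta_i$ maps the words beginning with $v$ bijectively onto $[Q^{r-i+1}]$.

The inequality in (1) is equivalent to $\beta_i(s)<\kappa+\mathbb 1_A(s_i)$. It holds for the $\kappa$ words with $\beta_i(s)<\kappa$, and it fails when $\beta_i(s)>\kappa$. For the remaining word it holds exactly when $\pi_{v,w}(u)\in A$, that is, when $y=1$. $\square$

We now build a tree that evaluates (1) and stores thresholds in almost all its nodes.

**Proposition 1.** *Let $k,r,h\ge1$ be integers, $Q=2^k$ and $D=1+rk+h$. Put $g=p-Q-6$ for real inputs and $g=p-5D-rQ$ for binary inputs. If $g\ge1$, maximal MRCTs of depth $D$ shatter*

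$$2^D(1-2^{-h})\,g\,r\,b_k/Q\tag{2}$$

*points with margin $2^{-rk-3}$.*

*Proof.* We treat binary inputs first.

*The tree.* The root has a left half and a right half below it. Each half begins with $rk$ *middle* levels. These lead to $m=Q^r$ *bottom subtrees* of depth $h$. We index the bottom subtrees of a half by the words $s\in[Q]^r$, each letter describing $k$ consecutive turns.

Let $H=2^h-1$. In each bottom subtree, number the branch nodes $1,\dots,H$ in in-order and the leaves $0,\dots,H$ from left to right. Leaf $n$ has class $n\bmod2$.

*The points.* There is one point for each choice of a half $\chi$, a number $\nu\in\{1,\dots,H\}$, an index $j\in\{1,\dots,g\}$ and a query. Their number is $2HgrQ^{r-1}b_k$, which equals (2).

For such a point, let

$$m_i=Q^{r-i+1},\qquad\theta=\frac{\kappa+1/2}{m_i},\qquad\zeta=-\ln|2\theta-1|.$$

Since $m_i$ is even, $0<\zeta\le\ln m$. Put $c=0$ if $\theta>1/2$ and $c=1$ otherwise. Then $q=\sigma(\zeta)=1/(1+|2\theta-1|)$ satisfies

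$$q>1/2,\qquad q\theta+(1-q)c=1/2.\tag{3}$$

The point has the following integer fields.

| Field | Value | Bits |
|---|---|---|
| $f_1,\dots,f_g$ | $f_j=1$, all others $0$ | $g$ |
| $Z$ | an integer nearest to $m\zeta$, negated if $\chi$ is the right half | $2rk+1$ |
| $J_{\rm left},J_{\rm right}$ | $\nu$ for the half $\chi$, and $c(H+1)$ for the other half | $2(h+1)$ |
| $\rho_1,\dots,\rho_{rk}$ | the $(i-1)k$ turns of $v$ ($+1$ for left, $-1$ for right), then zeros | $2rk$ |
| $T$ | $Q^{i-1}\kappa$ | $rk$ |
| $z_{l,a}$, for $1\le l\le r$, $a\in[Q]$ | $1$ if $l=i$ and $a\in A$, otherwise $0$ | $rQ$ |

Encode each field in binary, after a fixed shift if it can be negative. Every field is then an affine function of the input. At most $g+5D+rQ=p$ coordinates are used.

*The splits.* Fix a labeling of the points. For each $(\chi,\nu,j)$, Lemma 2 supplies a map $\alpha_{\chi,\nu,j}$. Let $\Lambda>0$ be large.

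The root uses the function $Z/m$. Every node on middle level $d\in\{1,\dots,rk\}$ uses $\Lambda\rho_d$. Node $n$ of bottom subtree $s$ in half $\chi'$ uses

$$\Lambda\big(m(n-J_{\chi'})+(-1)^n\psi\big),$$

where

$$\psi=T+\sum_{l=1}^rQ^{l-1}z_{l,s_l}-\sum_{j'=1}^g\alpha_{\chi',n,j'}(s)f_{j'}-\frac12.\tag{4}$$

All these functions are affine in the input.

*Evaluation.* Fix one of the points and let $\Lambda\to\infty$. At this point,

$$\psi=Q^{i-1}(\kappa+\mathbb 1_A(s_i))-\alpha_{\chi',n,j}(s)-\tfrac12,$$

so $1/2\le|\psi|\le m-1/2$. A bottom node therefore sends the point left if $n>J_{\chi'}$ and right if $n<J_{\chi'}$.

In the half other than $\chi$, the point reaches leaf $0$ if $c=0$ and leaf $H$ if $c=1$. That half outputs $c$.

In a bottom subtree of half $\chi$, the point reaches node $\nu$. It then ends in leaf $\nu-1$ after a left turn, or in leaf $\nu$ after a right turn. Because of the factor $(-1)^\nu$, its class is 1 exactly when $\psi>0$.

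The middle levels distribute the point uniformly over the $m_i$ bottom subtrees whose words begin with $v$. By (1), half $\chi$ outputs

$$F=\frac{\kappa+y}{m_i}=\theta+\frac{2y-1}{2m_i},$$

where $y$ is the label of the point.

The root chooses $\chi$ with a probability $q'$ satisfying $|q'-q|\le1/(8m)$, since $\sigma'\le1/4$. Thus $P\to q'F+(1-q')c$, and (3) gives

$$\lim_{\Lambda\to\infty}(2y-1)\big(P-\tfrac12\big)\ge\frac{q}{2m_i}-\frac1{8m}>\frac1{8m}.$$

There are finitely many points and labelings, so a single finite $\Lambda$ gives margin $1/(8m)=2^{-rk-3}$ for all of them. In particular, the points are distinct.

*Real inputs.* Each of $Z,J_{\rm left},J_{\rm right},T$ now takes one coordinate. It remains to compress the fields $\rho$ and $z$.

Identify sequences of turns with dyadic subintervals of $[0,1]$. Let $d_0=(i-1)k$, and let $\xi$ be the midpoint of the interval of $v$. Replace $\rho$ by the two coordinates $X=\Lambda^{2d_0+1}$ and $Y=\xi X$. A node on middle level $d$, whose interval has midpoint $\omega$, now uses

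$$\Lambda^{-2d}(\omega X-Y)=\Lambda^{2(d_0-d)+1}(\omega-\xi).$$

For $d\le d_0$, along the path of $v$, this tends to $\pm\infty$ with the required sign. For $d>d_0$ it tends to $0$. The limiting distribution over the bottom subtrees is unchanged.

Replace $z$ by the $Q$ coordinates $z_a=\Lambda^iQ^{i-1}\mathbb 1_A(a)$. Replace the first sum in (4) by $\sum_l\Lambda^{-l}z_{s_l}$, and set

$$T=Q^{i-1}\Big(\kappa-\sum_{l<i}\Lambda^{i-l}\mathbb 1_A(v_l)\Big).$$

If $s$ begins with $v$, the terms with $l<i$ cancel, and $\psi$ differs from its former value by $O(1/\Lambda)$. The other bottom subtrees are reached with probability tending to zero. Hence the limit of $P$ is unchanged.

The points now depend on $\Lambda$, but not on the labeling, so one large $\Lambda$ again suffices. They use $g+Q+6=p$ coordinates. $\square$

For real inputs, Proposition 1 holds even if $\gamma$ is prescribed. Since $\sum_jf_j=1$, the intercepts can be absorbed into the other coefficients, after which the points can be rescaled.

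Taking $k=h=1$ gives explicit bounds for every $D\ge3$:

$$V_0(p,D)\ge2^{D-2}(D-2)(p-8),\qquad B_0(p,D)\ge2^{D-2}(D-2)(p-7D).\tag{5}$$

*Proof of Theorem 1, part 1.* Take $k=\lfloor\min\{\sqrt\lambda,\frac12\log p\}\rfloor$ for real inputs and $k=\lfloor\min\{\sqrt\lambda,\log(p/D)\}\rfloor$ for binary inputs. In both cases $k\to\infty$. Put $r=\lfloor\lambda/k\rfloor-1$ and $h=D-1-rk$. Then

$$\lambda(1-2/k)\le rk\le\lambda-k,\qquad h\ge k-1.$$

For $k\ge3$, the margin $2^{-rk-3}$ is at least $2^{-\lambda}\ge\varepsilon$.

We have $Q\le\sqrt p$ in the real case and $rQ\le p/k$ in the binary case, so $g=(1-o(1))p$. Lemma 1 gives $b_k/Q\ge(1-o(1))k$. Hence (2) is at least $(1-o(1))p2^D\lambda$. $\square$

For binary inputs, the order of this lower bound persists until the whole cube is shattered. We use the following result of [17]: every subset of $\{0,1\}^p$ is the intersection of the cube with a union of $O(2^p/p^2)$ hyperplanes.

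**Proposition 2.** *Uniformly over $p,D\ge1$, we have $B_0(p,D)=\Omega(\min\{2^p,pD2^D\})$.*

*Proof.* The function $B_0$ is nondecreasing in both arguments. For bounded $D$, the bound $B_0\ge p+1$ suffices. For $D\ge3$ and $p\ge14D$, use (5). We may thus assume that $D$ is large and $p<14D$.

Cover a given subset of $\{0,1\}^n$ exactly by $L=O(2^n/n^2)$ hyperplanes. Adding hyperplanes that miss the cube, take $L$ to be a power of two. Write each hyperplane as $\ell=0$, with $|\ell|\ge1$ at the vertices outside it. Both tests $1/2\pm\ell>0$ hold on the hyperplane, and exactly one holds at every other vertex.

Let the left half of a tree average these $2L$ tests, and let the right half output 0. Let the root choose the left half with probability $(2L+1)/(2L+2)$. If the tests are sufficiently steep, then $P>1/2$ exactly on the given subset. This tree has depth $\log L+3$.

Hence $\{0,1\}^n$ is shattered whenever $D\ge n-2\log n+C$, for an absolute constant $C$. For large $D$, this applies to $n=\lfloor D+2\log D-C\rfloor\ge D$. Therefore $B_0(p,D)\ge\min\{2^p,2^n\}$, and $2^n=\Omega(D^22^D)=\Omega(pD2^D)$. $\square$

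### 3.2. Upper bounds

We use Warren's theorem [15] in the following form. If $G_1,\dots,G_N$ are real polynomials of degree at most $d$ in $W\le N$ variables, then the vector $(\mathbb 1[G_i>0])_i$ takes at most

$$(4edN/W)^W\tag{6}$$

values. This follows from the version for strict signs by subtracting a small positive constant from each $G_i$.

We also use the elementary implication

$$u,K\ge1,\quad 2^u\le2^Ku^2\quad\Longrightarrow\quad u\le K+2\log K+6.\tag{7}$$

Indeed, $2\log u\le u/2+3$ gives $u\le2K+6\le8K$. Substituting this in $u\le K+2\log u$ yields (7).

For discrete inputs we apply the exponential substitution of Bartlett and Williamson [4].

**Proposition 3.** *The VC dimension of maximal MRCTs of depth $D$ on $\{0,\dots,M\}^p$ is at most $W(K+2\log K+6)$, where $K=D+\log(pM+1)+5$.*

*Proof.* Suppose $N\ge W$ points are shattered. Take the exponentials of the coefficients of the $\ell_t$ as variables. For fixed $x$, each $E_t=e^{\ell_t(x)}$ is a monomial of degree at most $pM+1$.

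For fixed leaf classes, $(P(x)-1/2)\prod_t(1+E_t)$ has the sign of $P(x)-1/2$ and has degree at most one in each $E_t$. Its total degree in the variables is at most $d=2^D(pM+1)$.

There are at most $2^W$ choices of leaf classes, so (6) gives $2^N\le(8edN/W)^W$. Apply (7) with $u=N/W$. $\square$

For real inputs we give two bounds. The first is sharp for margins above $2^{-D}$. It follows the layer-by-layer covering method of [7], with each node weighted by the probability of reaching it.

We need Haussler's bound [8]: a $[0,1]$-valued class of pseudo-dimension $d$ has, in $L_1$ of any probability measure, an $\eta$-cover by at most $e(d+1)(2e/\eta)^d$ of its members. The functions $\sigma\circ\ell$, with $\ell$ affine, have pseudo-dimension $p+1$ [2, Chapter 11]. They therefore have $\eta$-covers of size at most $(64/\eta)^{p+1}$.

**Proposition 4.** *Let $0<\varepsilon,\delta<1/2$, and let $H_2$ be the binary entropy function. Then*

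$$V_\varepsilon(p,D)\le\frac{W}{1-H_2(\delta)}\Big(\log\frac1{\delta\varepsilon}+9\Big).$$

*Proof.* Let $S$ be an $\varepsilon$-shattered set of size $N$. Put $\eta=\delta\varepsilon$, and put $\eta_j=\eta2^{j-D}$ for the levels $j=0,\dots,D-1$.

We approximate a given tree from the root downward, keeping its leaf classes. Suppose the ancestors of a node $t$ on level $j$ have been replaced. Let $R_t(x)>0$ be the resulting probability of reaching $t$. Fix an $\eta_j$-cover for the probability measure on $S$ proportional to $R_t$. This cover depends only on the earlier replacements. Replace $\sigma\circ\ell_t$ by a nearest member $\sigma\circ\tilde\ell_t$ of the cover.

Replacing level $j$ changes the output at $x$ by at most

$$\sum_{t\text{ on level }j}R_t(x)\,\big|\sigma(\ell_t(x))-\sigma(\tilde\ell_t(x))\big|.$$

Since $\sum_tR_t(x)=1$ on each level, the average of this quantity over $S$ is at most $\eta_j$. The final approximation thus has average error at most $\eta$. If the original tree realizes a labeling with margin $\varepsilon$, the approximation misclassifies at most $\delta N$ points.

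The logarithm of the number of possible approximations is at most

$$2^D+(p+1)\sum_{j=0}^{D-1}2^j\Big(\log\frac{64}\eta+D-j\Big)\le W\Big(\log\frac1\eta+9\Big).$$

Each approximation accounts for at most $2^{H_2(\delta)N}$ of the $2^N$ labelings, and the result follows. $\square$

The second bound shows that the capacity levels off at margin $2^{-D}$. It uses the counting method for piecewise polynomial networks of [3].

**Proposition 5.** *For $0<\varepsilon<1/2$, let $q=\lceil\log(2D/\varepsilon)\rceil$ and $K=D+\log(q^2D)+10$. Then*

$$V_\varepsilon(p,D)\le W(K+2\log K+6).$$

*Proof.* Define $\phi=0$ on $(-\infty,-q]$ and $\phi=1$ on $(q,\infty)$. On each remaining interval $(n-1,n]$, with $n$ an integer, let $\phi$ be the Taylor polynomial of $\sigma$ of degree $q$ at the midpoint.

The function $\sigma$ is holomorphic with $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimate, its Taylor coefficients at real points have modulus at most 1. Together with the tail bound $\sigma(-q)\le e^{-q}$, this gives $|\phi-\sigma|\le2^{-q}$ on $\mathbb R$.

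Let $\tilde P$ be the output obtained by replacing $\sigma$ with $\phi$ at every node. The largest error $\Delta_d$ in a subtree of depth $d$ satisfies

$$\Delta_0=0,\qquad\Delta_{d+1}\le(1+2^{1-q})\Delta_d+2^{-q}.$$

Hence $\Delta_D\le D2^{-q}\exp(D2^{1-q})<\varepsilon$. An $\varepsilon$-shattered set is therefore shattered by the classifiers $\mathbb 1[\tilde P>1/2]$.

Suppose this set has $N=uW$ points, with $u\ge1$. The pieces of $\phi$ used at all nodes and points are determined by the signs of at most $3q2^DN$ affine functions of the coefficients. By (6), there are at most $(12eq2^Du)^W$ choices of pieces.

Once the pieces and the leaf classes are fixed, each $\tilde P(x)$ is a sum of products of $D$ factors. It is thus a polynomial of degree at most $qD$ in the coefficients. A second use of (6) gives

$$2^N\le2^W(12eq2^Du)^W(4eqDu)^W.$$

Since $96e^2<2^{10}$, we obtain $2^u\le2^Ku^2$, and (7) applies. $\square$

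*Proof of Theorem 1, parts 2 and 3.* The lower bounds are given by part 1, and $W=(1+o(1))p2^D$. Part 2 follows from Proposition 3 with $M=1$.

For part 3, if $\log(1/\varepsilon)\le D$, use Proposition 4 with $\delta=1/\lambda$. Otherwise use Proposition 5, where the hypothesis gives $K=(1+o(1))D$. Finally, $B_\varepsilon\le V_\varepsilon$. $\square$

## 4. Concluding remarks

For binary inputs, we determined the VC dimension of maximal MRCTs, with its leading constant, when $\log p\ll D\ll p$. Propositions 2 and 3 also give the order $\Theta(\min\{2^p,pD2^D\})$ whenever $\log p=O(D)$.

For real inputs, the number of shattered points per parameter is asymptotically $\log(1/\varepsilon)$ until the margin reaches $2^{-D}$. It then remains asymptotically $D$. By Proposition 5, exceeding $pD2^D$ by any fixed factor greater than one, as $p,D\to\infty$, would require margins as small as $2^{-2^{\Omega(D)}}$.

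Two cases remain open. For unrestricted real inputs at margin exactly zero, we improve the lower bound of [1] but not its upper bound. For binary inputs with $\log p\gg D$, our bounds differ by a factor of order $(\log p)/D$.
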